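# Approximately Solving Shallow Zero-Sum Games with Independent Private Information in Subpolynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition saves memory in imperfect information games by replacing each subgame with a summary: one counterfactual value for every private hand. When hands are numerous, the summary is itself the obstacle. We show that it never needs to be stored. We consider two-player zero-sum games with perfect recall in which every move is either public or seen only by its owner, and depends only on its owner's information. If such a game has $N$ leaves, and its depth and $1/\epsilon$ are polylogarithmic in $N$, then an $\epsilon$-Nash equilibrium can be computed deterministically in $2^{O(\sqrt{\log N\log\log N})}$ space, however many hands there are. Deals with bounded correlation, as in Texas hold'em, are also covered. The running time is superpolynomial. We then show that the exponent is optimal up to a constant factor, unless every problem in P can be solved in space $n^\gamma$ for every $\gamma>0$. This lower bound holds at constant accuracy, even when only one player has private information.

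## Introduction

A perfect information game can be solved by depth-first search, with memory proportional to the length of one play. The search only has to remember one number about each subgame it has finished. Hidden information removes this property, because the right way to play a subgame depends on which hands the players bring to it. The standard algorithms, sequence-form linear programming (Koller, Megiddo, and von Stengel 1994) and counterfactual regret minimisation, or CFR (Zinkevich et al. 2007), keep a whole strategy in memory.

Burch, Johanson, and Bowling (2014) showed how to recover decomposition. Their algorithm CFR-D splits a game into a trunk and subgames, and retains only a vector of counterfactual values from each subgame. In a game with $N$ leaves that splits evenly, this reduces memory to about $\sqrt N$. Later search methods also work with a distribution over hands and a value for every hand (Moravčík et al. 2017; Brown et al. 2020). If there are $N^{\Omega(1)}$ hands, no amount of further splitting brings these methods below $N^{\Omega(1)}$ space.

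Other approaches do not remove this obstacle. Knowledge-limited subgame solving avoids enumerating all hands, but can increase exploitability (Zhang and Sandholm 2021). Polylogarithmic space is known to suffice for one round of simultaneous play (Feige and Kilian 1997), and when one player finishes acting before the other begins (Gutoski and Wu 2013). The simulation of time $t$ in space $O(\sqrt{t\log t})$ (Williams 2025) gives no bound below $\sqrt N$ for an algorithm that reads the whole game. For exact solving, making all actions public does not in general lower the complexity (Li, Zanuttini, and Ventos 2024).

This paper determines how close we can come to depth-first search when the players' hands are independent given the public history. We call these games *separable*. For a two-player zero-sum separable game with $N$ leaves and depth $D$, we compute an $\epsilon$-Nash equilibrium in space

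$$
(D/\epsilon)^{O(1)}\cdot 2^{O\left(\sqrt{\log N\,\log(D/\epsilon)}\right)} .
$$

This is $N^{o(1)}$ whenever $D/\epsilon=N^{o(1)}$. To our knowledge, it is the first subpolynomial bound that allows both polynomially many hands and logarithmically many rounds of alternating play. The algorithm stores how often each player takes each public line of play, and recomputes which hands take it.

For polylogarithmic $D/\epsilon$ the bound is $2^{O(\sqrt{\log N\log\log N})}$. We show that this unusual expression is the right answer, provided some problem in P requires polynomial space. The proof encodes $2^n$ steps of computation as a game with one hidden hand and only $O(n^2/\log n)$ binary moves.

Both results concern memory. The algorithm takes superpolynomial time and is not proposed as a practical solver.

## Notation and Background

A game is a tree in which each internal node has two children, so a larger choice is written as a sequence of bits. The tree has $N\ge2$ leaves and depth at most $D$, where $D\ge2$. The leaf payoffs satisfy $u_1,u_2\in[0,1]$ and $u_1+u_2=1$. Throughout, $i$ is a player and $j$ is the opponent. Logarithms are base 2.

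Every move has an *owner*, and is either *public* or *private*. The *public history* lists the outcome of each public move and a blank for each private move. The *hand* of player $i$ is the list of outcomes of $i$'s private moves.

**Definition 1.** A game is *separable* if the following hold.

1. The public history determines whether the game has ended. If it has not, the public history determines the owner of the next move and whether that move is public.
2. An information set of player $i$ consists of a public history and a hand of player $i$.
3. At each information set, the move is either *free*, and chosen by its owner, or *forced*, and drawn with a probability determined by that information set.

Separable games have perfect recall. Forced moves represent private dice, public chance events, and rules that make a player disclose something about their hand. Free private moves represent hidden actions. Leaves of probability zero count towards $N$. Cards dealt from a shared deck are not independent, and we handle them in Corollary 1.

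Each public history $z$ is the root of a subgame. Let $\Theta_{i,z}$ be the set of hands of player $i$ at $z$, so $|\Theta_{i,z}|\le N\le2^D$. A *range* is a probability distribution on $\Theta_{i,z}$.

Fix ranges $r_1,r_2$ and a strategy profile $\sigma$ for a subgame. The *counterfactual best response value* $v_i(\theta)\in[0,1]$ is the largest expected payoff that $i$ can obtain with hand $\theta$, when the opponent's hand is drawn from $r_j$ and the opponent plays $\sigma_j$. The *gap* of $\sigma$ at these ranges is

$$
\langle r_1,v_1\rangle+\langle r_2,v_2\rangle-1 .
$$

At the root of the game both hands are empty. There, a profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium, and its expected payoff is within $\epsilon$ of the game value. We take $0<\epsilon<1$.

The game is given as read-only input, with rational numbers of $D^{O(1)}$ bits. Space means bits of working memory. Our algorithm returns any requested move probability of one fixed profile. It can therefore print the whole profile, or play according to it.

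We use two standard regret bounds, both valid for every sequence of gains.

* **Hedge** (Freund and Schapire 1997; Cesa-Bianchi and Lugosi 2006) weights each of $k$ options in proportion to $\exp(\eta\cdot\text{its past gain})$. With gains in $[0,2]$, its regret after $T$ steps is at most $(\ln k)/\eta+\eta T/2$.
* **Follow the regularised leader**, or FTRL (Shalev-Shwartz 2012), chooses the point $a$ of a polytope $A\subseteq[0,1]^W$ that maximises its past gain minus $\|a\|_2^2/(2\eta)$. With linear gains in $[0,3]^W$, its regret after $R$ steps is at most $W/(2\eta)+9\eta WR$.

We also use Kuhn's (1953) theorem: under perfect recall, a mixture of behaviour strategies is equivalent to a single behaviour strategy. At each information set, that strategy averages the components in proportion to their mixture weight times the player's own probability of reaching the set.

## Decomposition into Small Trunks

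The shape of the tree below a node depends only on its public history $z$. Call the number of leaves below such a node the *size* of $z$. The size does not count the hands held at $z$.

Fix an integer $L$ with $1\le L\le D$, and set

$$
K=\lceil N^{1/L}\rceil,\qquad W=KD .
$$

Consider a subgame whose size lies in $(K^{\ell-1},K^\ell]$, with ranges $r_1,r_2$. Its *trunk* consists of its public histories of size greater than $K^{\ell-1}$. The first public histories outside the trunk are its *exits*, and $Z$ is the set of exits.

We describe play in the trunk at two levels of detail. A trunk strategy for player $i$ induces a *plan* $x=(x_z)_{z\in Z}$. For $\theta\in\Theta_{i,z}$, the entry $x_z(\theta)$ is the probability under $r_i$ of the root hand that $\theta$ extends, times the probabilities of all moves owned by $i$ on the way to $(z,\theta)$. Let $X_i$ be the set of plans. If the players use plans $x_1$ and $x_2$, they reach exit $z$ with hands $\theta_1,\theta_2$ with probability

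$$
x_{1,z}(\theta_1)\,x_{2,z}(\theta_2).
$$

The coarser description ignores hands. Assign arbitrary probabilities to the public moves owned by $i$, including the forced ones, as a function of the public history alone. Let $a_z$ be the product of these probabilities on the way to $z$. We call $a$ a *frequency vector*, and write $A_i$ for the set of such vectors.

**Lemma 1.**

1. There are at most $W$ exit nodes below each root node of the subgame. In particular, $|Z|\le W$.
2. $A_i$ is a polytope described by $O(W)$ variables and linear constraints. $X_i$ is a product of such polytopes, one for each root hand.
3. If $x\in X_i$, then $(\|x_z\|_1)_{z\in Z}\in A_i$.
4. If $a_1\in A_1$ and $a_2\in A_2$, then $\sum_z a_{1,z}a_{2,z}=1$.

The proof is in the appendix.

For example, suppose the trunk is a single decision to bet or check, made by a player with a billion possible hands. A plan has two billion entries. A frequency vector has two: how often the player bets, and how often the player checks.

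## Generating a Strategy without Storing the Summaries

An iterative algorithm can avoid storing a vector by recomputing its entries from earlier iterations. The space required is then governed by the length of the chain of dependent iterations. Applied directly to CFR-D, this does not give a subpolynomial bound. The regret bound for a trunk with $W$ exits calls for a number of iterations polynomial in $W$, and multiplying over nested trunks gives a polynomial in $N$.

We shorten the chain by learning on two time scales. A slow learner adjusts the frequency vectors. It needs many epochs, but its state is small enough to store. Within an epoch the frequencies are fixed, and a fast learner chooses the range at each exit. Its state is too large to store, but it needs few steps. The fast learner *restarts in every epoch*, so a recomputation never has to look back beyond the start of the current epoch.

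Ranges chosen separately at each exit need not come from any plan. We therefore find the plan that best fits them, and feed the dual prices of this fit back to the fast learner. Relaxing consistency constraints and penalising violations is also central to the algorithm of Gutoski and Wu (2013). Combining one learner for weights with separate learners for components is in the spirit of regret circuits (Farina, Kroer, and Sandholm 2019). The use of subgame solutions and their counterfactual values follows CFR-D.

Fix $\delta\in(0,1)$, and let

$$
T=\lceil 8D/\delta^2\rceil,\qquad R=\lceil72W^2/\delta^2\rceil .
$$

The procedure $\mathrm{Solve}_\ell$ takes a subgame of size at most $K^\ell$ and ranges $r_1,r_2$. If $\ell=0$, the subgame is terminal and the procedure returns the empty profile. If the size is at most $K^{\ell-1}$, it calls $\mathrm{Solve}_{\ell-1}$. Otherwise it runs $R$ epochs. Each epoch proceeds as follows, for both players $i$.

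1. **Frequencies.** Choose $a_i\in A_i$ by FTRL, using the gain vectors $\gamma_i$ from earlier epochs.

2. For $s=1,\dots,T$, perform three steps.

   a. **Ranges.** At every exit $z$, choose a range $p_{i,z}$ by Hedge. The gains are the vectors $v_{i,z}+\lambda_{i,z}$ from the earlier steps of this epoch.

   b. **Subgames.** At every exit $z$, call $\mathrm{Solve}_{\ell-1}$ with ranges $p_{1,z},p_{2,z}$. Let $v_{i,z}$ be the counterfactual best response values of the returned profile at these ranges.

   c. **Plans and prices.** Find a saddle point $(x_i,\lambda_i)$ of
   $$
   \min_{x\in X_i}\ \max_{0\le\lambda\le1}\ \sum_z a_{j,z}\,\langle\lambda_z,\;x_z-a_{i,z}p_{i,z}\rangle .
   $$
   Define the *excess* $m_{i,z}=\|(x_{i,z}-a_{i,z}p_{i,z})_+\|_1$, where $(\cdot)_+$ is the entrywise positive part.

3. **Gains.** Writing $\mathbb E_s$ for the average over the steps of the epoch, set
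   $$
   \gamma_{i,z}=\mathbb E_s\big[a_{j,z}\langle v_{i,z}+\lambda_{i,z},\,p_{i,z}\rangle+m_{j,z}\big]\in[0,3].
   $$

Every step defines a legal strategy for player $i$: follow $x_i$ in the trunk, and then follow the strategy returned at the exit that is reached. The procedure returns, for each player, the behaviour strategy equivalent to the uniform mixture of these $RT$ strategies.

The next lemma collects what we need from the two learners and the saddle point, allowing for finite precision. We write $\mathbb E_t$ for the average over epochs.

**Lemma 2.** The procedure can be implemented with all ranges, prices and chosen move probabilities rounded to $w=O(D+\log(1/\delta))$ bits, so that the following hold.

In every epoch, for every exit $z$ and hand $\theta\in\Theta_{i,z}$,
$$
\mathbb E_s[v_{i,z}(\theta)+\lambda_{i,z}(\theta)]\le\mathbb E_s\langle v_{i,z}+\lambda_{i,z},p_{i,z}\rangle+\delta. \tag{1}
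$$
In every step, for every $x'\in X_i$,
$$
\sum_z a_{j,z}\langle\lambda_{i,z},\,x'_z-a_{i,z}p_{i,z}\rangle\ \ge\ \sum_z a_{j,z}m_{i,z}-\delta. \tag{2}
$$
For every $a'\in A_i$,
$$
\mathbb E_t\langle a',\gamma_i\rangle\le\mathbb E_t\langle a_i,\gamma_i\rangle+\delta. \tag{3}
$$
Rounding a returned strategy changes its payoff against any opposing strategy by at most $\delta$.

The proof is in the appendix.

**Theorem 1.** For every subgame of size at most $K^\ell$ in a separable game, and all ranges, the profile returned by $\mathrm{Solve}_\ell$ has gap at most $8\ell\delta$.

**Proof.** We use induction on $\ell$. A terminal subgame has gap zero, and a direct call to $\mathrm{Solve}_{\ell-1}$ is covered by the inductive hypothesis. In the remaining case, let $\pi_z=a_{1,z}a_{2,z}$, which is a distribution by Lemma 1. In each step define

$$
V_i=\sum_z\pi_z\langle v_{i,z},p_{i,z}\rangle,\qquad
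\Lambda_i=\sum_z\pi_z\langle\lambda_{i,z},p_{i,z}\rangle,\qquad
P_i=\sum_z a_{j,z}m_{i,z}.
$$

The inductive hypothesis at the exits gives

$$
V_1+V_2\le1+8(\ell-1)\delta. \tag{4}
$$

Fix any strategy of player $i$. Let $x'$ be its plan, and let $a'_z=\|x'_z\|_1$, so that $a'\in A_i$. Let $U$ be its payoff against the strategy of player $j$ from one step.

At exit $z$, the vector $x_{j,z}$ is at most $a_{j,z}p_{j,z}$ plus a nonnegative vector of total mass $m_{j,z}$. Against the first part, player $i$ earns at most $a_{j,z}\langle v_{i,z},x'_z\rangle$. Against the second part, player $i$ earns at most $a'_zm_{j,z}$. Payoffs are nonnegative, so

$$
U\le\sum_z\big[a_{j,z}\langle v_{i,z},x'_z\rangle+a'_zm_{j,z}\big].
$$

By (2), the quantity $\sum_za_{j,z}\langle\lambda_{i,z},x'_z\rangle-\Lambda_i-P_i+\delta$ is nonnegative. Adding it gives

$$
U\le\sum_z\big[a_{j,z}\langle v_{i,z}+\lambda_{i,z},x'_z\rangle+a'_zm_{j,z}\big]-\Lambda_i-P_i+\delta .
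$$

Now average over one epoch. Because $a_j$ is constant during the epoch, we can apply (1) to each pair $(z,\theta)$ with weight $a_{j,z}x'_z(\theta)$. These weights sum to $\sum_za_{j,z}a'_z=1$. The errors in (1) therefore contribute only $\delta$ in total, however many exits there are:

$$
\mathbb E_sU\le\langle a',\gamma_i\rangle-\mathbb E_s[\Lambda_i+P_i]+2\delta .
$$

The definition of $\gamma_i$ gives $\langle a_i,\gamma_i\rangle=\mathbb E_s[V_i+\Lambda_i+P_j]$. Averaging over epochs and using (3), we obtain

$$
\mathbb E_t\mathbb E_sU\le\mathbb E_t\mathbb E_s[V_i+P_j-P_i]+3\delta .
$$

The left side is the payoff of our fixed strategy against the mixture for player $j$. The right side does not depend on the fixed strategy, so it bounds player $i$'s best response value. Rounding the mixture adds at most $\delta$.

Add the bounds for the two players. The terms $P_j-P_i$ cancel, and (4) shows that the gap is at most $8(\ell-1)\delta+8\delta$. ∎

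The number of steps $T$ does not depend on the width $W$ of the trunk. The number of epochs $R$ does, but epochs reuse the same memory. Each level of decomposition therefore multiplies the depth of recomputation by $O(T)$, while dividing the size of the subgames by $K$. This gives the main result.

**Theorem 2.** Consider a two-player zero-sum separable game with $N$ leaves and depth at most $D$. For every integer $1\le L\le D$, an $\epsilon$-Nash equilibrium can be computed deterministically in space $(D/\epsilon)^{O(L)}N^{O(1/L)}$ and time $2^{(D/\epsilon)^{O(L)}}$. In particular, it can be computed in space

$$
(D/\epsilon)^{O(1)}\cdot2^{O\left(\sqrt{\log N\,\log(D/\epsilon)}\right)} .
$$

The proof is in the appendix. When $D/\epsilon$ is polylogarithmic in $N$, a constant $L$ gives quasipolynomial time and space $O(N^\gamma)$, for any fixed $\gamma>0$.

Exact independence is not required. Let $G$ have the same tree, information sets and free moves as a separable game $G_0$, but allow the forced moves of $G$ to depend on the entire history. For a leaf $h$, let $c(h)$ and $c_0(h)$ be the products of the forced probabilities on the way to $h$ in the two games.

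**Corollary 1.** Suppose we are given $G$, $G_0$ and an integer $\kappa\ge1$ with $c(h)\le\kappa c_0(h)$ at every leaf. Then Theorem 2 applies to $G$, with $\epsilon$ replaced by $\epsilon/\kappa$ in the space and time bounds.

**Proof.** Give $G_0$ the payoffs $u_1'(h)=u_1(h)c(h)/(\kappa c_0(h))$ and $u_2'=1-u_1'$, with $u_1'(h)=0$ if $c_0(h)=0$. These lie in $[0,1]$. For every profile, player 1's expected payoff in $G$ is $\kappa$ times that in $G_0$. An $\epsilon/\kappa$-Nash equilibrium of $G_0$ is therefore an $\epsilon$-Nash equilibrium of $G$. ∎

For two-player Texas hold'em, let $G_0$ deal the nine cards with replacement. The ratio $c/c_0$ is at most $52^9/(52\cdot51\cdots44)<2.1$.

## Simulating a Computation with One Hidden Hand

Call a game *one-sided* if its tree is complete, it has no forced moves, it begins with private moves by player 1, and every later move is public. We also require the owner of each move to depend only on its depth. One-sided games are separable and have depth $\log N$.

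**Theorem 3.** Fix a deterministic one-tape machine that halts with its head on cell 0, and whose state and symbol there are the same in every accepting run. Suppose an input $x$ has length at most $2^n$, and the machine halts on $x$ within $2^n$ steps. There is a one-sided game of depth $O(n^2/\log n)$ in which player 2's value is $1-O(n^{-1/4})$ if the machine accepts, and $O(n^{-1/4})$ otherwise. The rules and payoffs can be computed in $n^{O(1)}$ space with read-only access to $x$.

**Corollary 2.** Suppose a deterministic algorithm estimates the value of every $N$-leaf one-sided game to within $1/3$ in space $2^{o(\sqrt{\log N\log\log N})}$. Then $\mathrm P\subseteq\mathrm{SPACE}(n^\gamma)$ for every $\gamma>0$.

Both proofs are in the appendix. The same conclusion follows from an algorithm for $1/4$-Nash equilibria, since the payoff of a profile can be estimated by summing over leaves.

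Our construction follows Feige and Kilian (1997) and Kol and Raz (2014). It searches for a single disputed step of the computation, and settles that step using a secret evaluation of an encoded configuration. In those protocols the referee supplies the secrets. Here they must come from player 1, who may lie, so player 2 audits them by cut-and-choose. To match Theorem 2, each round must shrink the search interval by a factor of $n^{\Omega(1)}$ while spending only $O(n)$ bits, including the audit. We achieve this by placing all the points of an audit on a plane over a small subfield.

The notation in this construction is independent of the previous two sections.

### Encoding the Computation

Let $q$ be a power of two with $n^{1/4}\le q<2n^{1/4}$, where $n$ is sufficiently large. Set

$$
H=\mathbb F_q\subset F=\mathbb F_{q^8},\qquad m=\lceil(n+2)/\log q\rceil,\qquad Q=q^m .
$$

Then $m=O(n/\log n)$, and a point of $F^m$ takes $O(n)$ bits.

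Run the machine on a cyclic tape of $Q$ cells, which is long enough not to affect the computation. Once the machine halts, its configuration stays fixed. Let $C_t(b)$ be the content of cell $b$ at time $t$, including the state if the head is there. Encode contents in a constant-size subset of $F$. By interpolation, there is a polynomial $\varphi$ of constant degree such that

$$
C_{t+1}(b)=\varphi\big(C_t(b-1),C_t(b),C_t(b+1)\big).
$$

Identify the cells with $H^m$, keeping $b\pm1$ for adjacent cells. Let $\chi_b$ be the polynomial of degree less than $q$ in each variable that is 1 at $b$ and 0 elsewhere on $H^m$. For $k\in\{-1,0,1\}$ and $y,\omega\in F^m$, define

$$
f_{t,k}(y)=\sum_b\chi_b(y)\,C_t(b+k),\qquad E_k(y,\omega)=\sum_b\chi_{b-k}(y)\,\chi_b(\omega).
$$

Write $f_t=(f_{t,-1},f_{t,0},f_{t,1})$. Shifting the index of summation gives

$$
f_{t+1,k}(y)=\sum_{\omega\in H^m}E_k(y,\omega)\,\varphi(f_t(\omega)). \tag{5}
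$$

The summand has degree at most $d=O(q)$ in each coordinate of $\omega$.

A *claim about time $t$* is a public assertion by player 2 that $f_{t,k}(y)=\alpha$. An *anchor for time $t$* is a pair $(\omega,\beta)\in F^m\times F^3$ hidden from player 2. The anchor is *correct* if $\beta=f_t(\omega)$.

### The Search

The game maintains an interval of times, a claim about its right end, and six anchors for its left end. The initial interval is $[0,Q]$. The initial claim is that $f_{Q,0}$ takes the accepting content at cell 0. Player 1 privately picks six initial anchor points $\omega$, and the rules assign them the correct values $f_0(\omega)$.

There are $m$ rounds. In each round, let $t_0<t_1<\dots<t_q$ divide the current interval into $q$ equal parts.

1. Player 1 privately writes six *tables*. Each consists of a map $\Pi(s_1,s_2)=\omega_0+s_1\omega_1+s_2\omega_2$ from $H^2$ to $F^m$, and an entry $\beta(s,c)\in F^3$ for each $s\in H^2$ and $1\le c<q$. The entry is correct if it equals $f_{t_c}(\Pi(s))$.
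2. For each table, player 2 announces an affine line in $H^2$ and a *reserved point* $s^*$ outside the line.
3. For each table, player 1 reveals the restriction of $\Pi$ to the line, by giving two of its values. Player 1 also reveals all entries $\beta(s,c)$ with $s$ on the line.
4. Player 2 passes or objects. After a pass, set $c=q$ and keep the claim. To object, player 2 names a revealed entry $\beta(s,c)$, a component $k$, and a value $\alpha\ne\beta_k(s,c)$. The claim becomes $f_{t_c,k}(\Pi(s))=\alpha$.
5. The interval becomes $[t_{c-1},t_c]$. If $c=1$, the anchors are kept. Otherwise they are replaced by the six pairs $(\Pi(s^*),\beta(s^*,c-1))$.

### The Showdown

After the search the interval is $[t,t+1]$, and the claim asserts that a sum of the form (5) equals $\alpha$. For each anchor $(\omega,\beta)$, the players run the sum-check protocol (Lund et al. 1992).

For $e=1,\dots,m$, player 2 announces a univariate polynomial $g_e$ of degree at most $d$, and player 1 then reveals the coordinate $\omega^{(e)}$ of $\omega$. The test passes if

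$$
\sum_{h\in H}g_1(h)=\alpha,\qquad
\sum_{h\in H}g_e(h)=g_{e-1}(\omega^{(e-1)})\ \ (e>1),\qquad
g_m(\omega^{(m)})=E_k(y,\omega)\varphi(\beta).
$$

Player 2 wins if at least one of the six tests passes. Otherwise player 1 wins. One rule takes precedence: the first player to send a malformed message, or to misreport something written privately, loses. The winner receives payoff 1. All messages have fixed lengths, and all rules are checked at the leaf.

Finally, we move all private choices to the start. Player 1 begins by privately choosing a one-time pad. Each private bit described above is replaced by a public bit, which the rules decode by adding a fresh bit of the pad modulo 2. The resulting game is one-sided.

## Conclusions

A solver for imperfect information games does not have to hold a value for every hand. For two-player zero-sum separable games of polylogarithmic depth, $2^{O(\sqrt{\log N\log\log N})}$ space suffices at any fixed accuracy. If some problem in P requires polynomial space, the exponent cannot be improved by more than a constant factor. Under that assumption, these games need much less memory than any fixed power of their size, but much more than depth-first search. A comparable effect of independence is known for the time complexity of cooperative two-prover games (Aaronson, Impagliazzo, and Moshkovitz 2014).

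Two questions remain open. Corollary 1 gives subpolynomial space only when the correlation factor is $N^{o(1)}$, and we do not know whether arbitrary private signals allow the same saving. We also do not know how much of the saving can be kept in polynomial time.

## Appendix: Proofs

We begin with the structure of a trunk and the finite precision implementation.

**Proof of Lemma 1.** Fix a root node of the subgame. The trunk nodes at any one depth below it have disjoint subtrees, each with more than $K^{\ell-1}$ leaves. There are therefore at most $K-1$ of them at each depth, and at most $(K-1)D$ in total. In a binary tree the number of exit nodes is one larger, so it is at most $W$. Every public exit occurs below every root node, which gives $|Z|\le W$.

A frequency vector is described by a nonnegative mass on each public history, with mass 1 at the root. At a public move owned by $i$, the masses of the children sum to that of the parent. At any other move, each child has the mass of the parent. Conversely, any such masses give move probabilities by taking ratios, with an arbitrary choice where the parent's mass is zero.

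Plans have the same description, with a mass for each pair of a public history and a hand of player $i$. Mass is split at every move owned by $i$, in the prescribed ratio if the move is forced. No constraint links different root hands. This proves part 2.

Summing the masses of a plan over hands gives masses that satisfy the constraints for $A_i$, which proves part 3. For part 4, $a_{1,z}a_{2,z}$ is the probability of leaving the public trunk at $z$ when all public moves follow the probabilities defining $a_1$ and $a_2$. ∎

**Proof of Lemma 2.** The regret bounds hold for arbitrary gains. We can therefore compare each rounded choice with the exact choice for the gains actually observed. No stability of the iterates is needed. Recall that $N\le2^D$ and $W\le D2^D$.

For (1), use Hedge with $\eta=\delta/2$. Its average regret is at most $2D/(\delta T)+\delta/4\le\delta/2$. Approximate every probability but the last from below by a nonnegative $w$-bit number, with error at most $2^{1-w}$. Give the remaining mass to the last hand. This changes the range by at most $4N2^{-w}$ in $\ell_1$ norm, and its gain by at most $8N2^{-w}$.

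For (3), use FTRL with $\eta=\delta/(36W)$. Its average regret is at most $18W^2/(\delta R)+\delta/4\le\delta/2$. Convert its choice into move probabilities and round these to $w$ bits. The result lies in $A_i$, and each coordinate changes by at most $D2^{-w}$. The gain changes by at most $3WD2^{-w}$.

For (2), let $\Phi(x,\lambda)$ be the objective in step 2c, and let $(x^*,\lambda^*)$ be an exact saddle point. For every $x'\in X_i$,

$$
\Phi(x',\lambda^*)\ \ge\ \max_\lambda\Phi(x^*,\lambda)=\sum_za_{j,z}\,\|(x^*_z-a_{i,z}p_{i,z})_+\|_1 .
$$

Rounding $\lambda^*$ changes the left side by at most

$$
2^{-w}\sum_za_{j,z}\big(\|x'_z\|_1+a_{i,z}\big)=2^{1-w}.
$$

Rounding the free move probabilities of $x^*$ gives a plan $x_i$. An entry belonging to root hand $\theta^0$ changes by at most $r_i(\theta^0)D2^{-w}$, and each root hand has at most $W$ entries. The right side therefore changes by at most $WD2^{-w}$.

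Finally, rounding a behaviour strategy changes the distribution of a play by at most $D2^{-w}$ in total variation. A suitable $w=O(D+\log(1/\delta))$ makes each of these rounding errors at most $\delta/2$. ∎

Next we account for the memory used by recomputation.

**Proof of Theorem 2.** Decreasing $\epsilon$ by at most a factor of two, we may assume that $1/\epsilon$ is an integer. Set $\delta=\epsilon/(10L)$.

Round the forced probabilities and the payoffs $u_1$ to $w$ bits whenever they are read, keeping $u_2=1-u_1$. This changes the payoff of any profile by at most $(D+1)2^{-w}\le\delta$. Run $\mathrm{Solve}_L$ at the root of the rounded game. By Theorem 1, the gap in the original game is at most $8L\delta+2\delta\le\epsilon$.

No vector indexed by all hands is stored. We use four deterministic routines, each of which computes one requested number. When a routine needs an entry of another vector, it calls the routine for that vector. Determinism ensures that repeated requests receive the same answer.

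*The strategy routine* computes one move probability returned by $\mathrm{Solve}_\ell$. It runs the epochs in order, storing the current $a_1,a_2$ and the cumulative gain vectors. Each FTRL choice is a convex quadratic program with $O(W)$ variables and constraints, and can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). The routine computes each $\gamma_{i,z}$ by looping over steps and hands, requesting entries of $p$, $v$, $x$ and $\lambda$ one at a time.

For the requested information set, it also accumulates the numerator and denominator of the average in Kuhn's theorem. This takes at most $D$ move probabilities from each step, obtained from the plan routine or from the strategy routine one level down. If the denominator is zero, it returns $1/2$. All its requests during an epoch refer to that epoch, and the routines below read the epoch's frequencies from its memory.

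*The range routine* computes an entry of $p_{i,z}$ at step $s$. It loops over hands to find the normalising constant and the rounding remainder. It requests entries of $v_{i,z}$ and $\lambda_{i,z}$ only from steps before $s$ in the current epoch.

*The value routine* computes an entry $v_{i,z}(\theta)$ at step $s$. It performs a depth-first search over the public histories below $z$ and the extensions of $\theta$. It maximises at free moves of $i$, averages at forced moves of $i$, and sums at public moves of $j$. At a terminal public history it sums the payoffs over the hands of $j$. Each hand is weighted by the relevant entry of $p_{j,z}$ and the probabilities of $j$'s moves below $z$. The routine requests entries of $p_{j,z}$ at step $s$, and entries of the profile returned by $\mathrm{Solve}_{\ell-1}$ at that step.

*The plan routine* computes an entry of $x_i$ or $\lambda_i$, or a trunk move probability, at step $s$. By Lemma 1, the saddle point problem is a sum of independent problems, one for each root hand. Each is a linear program with $O(W)$ variables and constraints, together with its dual. The routine solves only the one it needs. It requests at most $W$ entries of the ranges $p_{i,z}$ at step $s$, and one entry of the input range $r_i$.

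Ranges, prices and move probabilities have $w$ bits. Values, plans, frequencies and gains are obtained from products of $O(D)$ such numbers by sums, differences, maxima and division by $T$. They can be held exactly in $(D/\epsilon)^{O(1)}$ bits. Each invocation of a routine therefore uses $(WD/\epsilon)^{O(1)}$ bits and $(ND/\epsilon)^{O(1)}$ operations, excluding the calls it makes. The space includes pointers to the enclosing strategy routines.

It remains to bound the height of the call stack. Let $B_\ell$ be the maximum length of a chain of nested calls that starts at a strategy routine of level $\ell$ and stops before any request for that routine's input ranges. We can take $B_0=1$.

After its first call, such a chain stays within one epoch, and its step index never increases. At any one step it contains at most:

* one value or plan call;
* $B_{\ell-1}$ calls belonging to an instance of $\mathrm{Solve}_{\ell-1}$;
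* one range call.

A request by the inner instance for its own input ranges is answered by that range call. After a range call, the step index strictly decreases. Hence

$$
B_\ell\le1+T(B_{\ell-1}+2),
$$

which also covers a direct call to the next level. By induction, $B_\ell\le(4T)^\ell$. The input ranges at the root of the game are trivial, so the whole stack has height at most $(4T)^L$.

Since $L\le D$, we have $T=O(D^3/\epsilon^2)$. The space is at most

$$
(4T)^L(WD/\epsilon)^{O(1)}=(D/\epsilon)^{O(L)}N^{O(1/L)} .
$$

The time is at most $(ND/\epsilon)^{O((4T)^L)}=2^{(D/\epsilon)^{O(L)}}$. For the final statement, take $L=\big\lceil\sqrt{\log N/\log(D/\epsilon)}\,\big\rceil$. ∎

We now turn to the lower bound. The following lemma shows that an audit is unlikely to miss every error in a table and also reserve one.

**Lemma 3.** Let $S\subseteq H^2$. Choose a uniformly random affine line, and a uniformly random point $s^*$ outside it. The probability that the line misses $S$ and $s^*\in S$ is at most $2/q$.

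**Proof.** Assume $S$ is nonempty, and let $Y$ be the number of its points on the line. A given point is on the line with probability $1/q$. Two distinct points are both on it with probability $1/(q(q+1))<1/q^2$. Thus $\mathbb EY=|S|/q$ and $\operatorname{Var}Y\le|S|/q$. Chebyshev's inequality gives $\Pr[Y=0]\le q/|S|$.

Given any line that misses $S$, the probability that $s^*\in S$ is $|S|/(q^2-q)\le2|S|/q^2$. Multiplying the two bounds proves the lemma. ∎

**Proof of Theorem 3.** *Depth and uniformity.* A round uses $O(1)$ points of $F^m$ and $O(q^3)$ further field elements and indices. This is $O(n+n^{3/4}\log n)=O(n)$ bits, so the $m$ rounds use $O(n^2/\log n)$ bits. The showdown uses $O(mq\log|F|)=O(n^{5/4})$ bits. The pad at most doubles the total.

To compute a payoff, we replay the transcript and evaluate $f_0$, $E_k$ and $\varphi$. The first two are sums of $Q=2^{O(n)}$ terms, each computable in $n^{O(1)}$ space with access to $x$.

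*The machine accepts.* Player 2 chooses the lines and reserved points independently, as in Lemma 3. If all revealed entries are correct, player 2 passes. Otherwise player 2 objects to an incorrect entry with the smallest $c$, giving the true value of an incorrect component. The initial claim is true, and this strategy keeps the claim true. We can disregard plays in which player 1 breaks a rule, because player 2 wins them.

Suppose a round replaces the anchors using the entries for time $t_{c-1}$. By the choice of $c$, all revealed entries for that time are correct. If all six new anchors are incorrect, then in each of the six tables the line missed every error for that time, and the reserved point hit one.

The tables are fixed before the lines are chosen. By Lemma 3, independence, and a union bound over $c$, this has probability at most $q(2/q)^6$ in any round. The initial anchors are correct. So at least one final anchor is correct, except with probability

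$$
64\,m\,q^{-5}=O(n^{-1/4}).
$$

In each test, player 2 announces as $g_e$ the true partial sum of the summand in (5). That is, the first $e-1$ coordinates are set to the revealed values, coordinate $e$ is left as a variable, and the rest are summed over $H$. The test for a correct anchor then passes, wherever its point lies. Player 2 therefore wins with probability $1-O(n^{-1/4})$ against every strategy.

*The machine rejects.* Player 1 chooses the pad, the initial anchor points and all coefficients of the maps $\Pi$ uniformly and independently. Player 1 fills the tables correctly and reveals truthfully. The initial claim is false, and any objection contradicts a correct entry, so the claim stays false. All anchors are correct.

The bits masked by the pad are uniform and independent of what they encode. Apart from those bits, player 1's announcements during the search depend on each $\Pi$ only through its restriction to the announced line. Two points of that line and the reserved point are affinely independent, so their images under $\Pi$ are independent and uniform.

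Conditional on the public history of the search, the initial anchor points and the points $\Pi(s^*)$ from all rounds are therefore independent and uniform. The public history determines which six of them are the final anchor points. Hence every coordinate revealed in the showdown is uniform given everything player 2 has seen.

Consider one test, and suppose its sum conditions hold. Because the claim is false, $g_1$ differs from the true partial sum. If $g_e$ differs from the true partial sum, the two agree at $\omega^{(e)}$ with probability at most $d/|F|$. If they disagree there and $e<m$, the next sum condition forces $g_{e+1}$ to be wrong as well. If they disagree there and $e=m$, the final condition fails, because $\beta$ is correct.

Each test thus passes with probability at most $md/|F|$. Since $|F|\ge n^2$, player 2 wins with probability at most $6md/|F|=O(n^{-3/4})$. ∎

**Proof of Corollary 2.** Every language in P is decided in polynomial time by a machine of the form required in Theorem 3. For an input $x$, apply that theorem with $n=\Theta(\log|x|)$. The game has $\log N=O(n^2/\log n)$, so

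$$
\sqrt{\log N\log\log N}=O(n).
$$

For large $n$, an estimate of its value to within $1/3$ decides whether the machine accepts. Run the assumed algorithm on this game, computing each symbol of its input when it is read. The total space is $2^{o(n)}+n^{O(1)}=|x|^{o(1)}$. ∎
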